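# Beyond Signed Averages: Identifying the Law of a Confounded Causal Slope from Three Variance Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

When a treatment is confounded and its effect varies across observations, shifts in treatment volatility identify the mean and variance of the effect. These two numbers do not say how often the effect is negative or how it depends on the confounder. We show that a few environments can answer both questions. The treatment is a latent component plus an independent light-tailed disturbance whose law and scales are unknown, subject to a normalization in the Gaussian case. With unrestricted confounding, $K\ge3$ environments identify all moments of the baseline and slope of order below $K$, conditionally on the latent component. If baseline and slope are independent given that component, apart from a correlated Gaussian term, any three environments identify the entire joint law of the three latent variables. With $r$ hidden regimes, $4r-1$ environments always suffice, $2r+1$ suffice for almost all scales, and $2r-1$ do not. For a bounded latent component and an unbounded disturbance, the exact number is $2r$. The proof reduces identification to counting the roots of a sparse polynomial on a line in the complex plane.

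## 1 Introduction

A treatment helps on average. How often does it harm, and whom? Suppose that the treatment is confounded and that no instrument moves its mean. The only variation available is that the treatment is more volatile in some environments than in others.

Anonymous (2026) studies this design with a random causal slope $B$. Two environments identify $\mathbb E B$ and $\mathbb E B^2$, which bound the expected positive and negative parts of $B$. When the mean is positive, these bounds always allow the negative part to be zero. Three environments identify both parts if the disturbance is symmetric and $|B|$ is independent of the outcome that would occur without the disturbance. That result gives neither the fraction harmed nor the dependence of the slope on the confounder.

The obstacle is that the confounded part of the treatment cannot be recovered for any observation, so there is no control variable. Distributional results for such models use a continuous instrument (Hoderlein et al., 2017; Masten, 2018). We obtain the full latent law from finitely many environments with unknown scales.

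**Contributions.** **First, conditioning on the hidden confounder.** Variance shifts identify the low-order moments of the slope given the confounder. The resulting bounds can establish cancellation without any restriction on the confounding. **Second, the entire distribution from three environments.** In two nonparametric confounding models, any three environments identify the joint law of confounder, baseline and slope. Both the sign and the size of the slope may depend arbitrarily on the confounder. **Third, the number of environments.** Each additional hidden regime costs two environments at generic scales. The upper and lower bounds differ by one in general and coincide under bounded confounding.

## 2 Motivation: What the Slope Moments Leave Undetermined

**An example.** Let the latent treatment component $U$ be uniform on $[-1,1]$. Let the baseline be $A=U+\varepsilon$ with independent normal $\varepsilon$, and let the slope be $B=\tfrac12+U$. A quarter of the observations are harmed, and the expected negative part of $B$ is $1/16$. The two slope moments place it only in $[0,0.132]$. Theorem 1 identifies it exactly. If independent normal noise is added to $B$, Theorem 2 still identifies the whole distribution.

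**Separability is restrictive.** The point-identification theorem of Anonymous (2026) assumes $A+BU\perp|B|$, which fails in this example. It typically fails even without confounding. If $U,A,B$ are independent and $\mathbb EU=0$, then
$$\mathbb E\big[(A+BU)^2\,\big|\,|B|\big]=\mathbb EA^2+B^2\,\mathbb EU^2 .$$

**Why three environments can suffice.** Let $A\perp B\mid U$, and suppose that all conditional moments of order below $n$ are known. At order $n$, only $\alpha=\mathbb E[A^n\mid U]$ and $\beta=\mathbb E[B^n\mid U]$ remain unknown. If we could observe $U=u$ and assign doses $u+c_e$, we would learn $\alpha+\beta(u+c_e)^n$.

Exponential tilting makes a random disturbance behave like such a fixed shift $c_e$. The cost of not observing $U$ is that $u$ must be replaced by an arbitrary complex number $\zeta$. Identification can then fail only if $(\zeta+c_e)^n$ is the same in all environments. With three environments, this would put three collinear points on a circle.

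## 3 Problem Setup and Model

**Structural assignments.** We use the model of Anonymous (2026) at a fixed pretreatment state, which we suppress. In environment $e=1,\dots,K$,
$$X_e=U+s_e\eta,\qquad Y(x)=A+Bx,\qquad Y_e=Y(X_e). \tag{1}$$
A model consists of the law of $(U,A,B)$, the law of $\eta$, and the scales. All are unknown. The following assumptions hold throughout.

**Assumption 1** (Stable mechanism and independent disturbance). *The law of $(U,A,B,\eta)$ does not depend on $e$. Moreover $\eta\perp(U,A,B)$, $\mathbb E\eta=0$, $\mathbb E\eta^2=1$, and $0<s_1<\dots<s_K$.*

**Assumption 2** (Tails). *For some $\delta>0$, $\mathbb E\exp(|\eta|^{1+\delta})<\infty$ and $\mathbb E\exp(\delta|A|+\delta|B|)<\infty$.*

**Assumption 3** (Gaussian normalization). *If $\eta$ is Gaussian, the law of $U$ has no nondegenerate Gaussian convolution factor.*

The disturbance may be skewed or discrete, and its characteristic function may have zeros. No moment of $U$ is required. Assumption 3 is used only to identify $s_1$, and can be dropped if a ratio of two scales is known. Some results use a further condition, which implies Assumption 3.

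**Condition U** (Bounded confounding). *$U$ is bounded and $\eta$ is unbounded.*

**Causal targets.** The main target is the law of $(U,A,B)$. It determines the signed effects $P=\mathbb E[B_+]$ and $N=\mathbb E[(-B)_+]$, the fraction harmed $\Pr(B<0)$, and their versions given $U$. We work with the *moment measures*
$$m_{ij}(du)=\mathbb E[A^iB^j;\,U\in du],$$
and call $i+j$ the order of $m_{ij}$.

**Observable information.** Two models are *equivalent* if they give the same law of $(X_e,Y_e)$ for every $e$. A quantity is identified in a class if equivalent models in that class agree on it.

## 4 Identification Theory

We first leave the confounding unrestricted (Theorem 1). We then identify the latent law from three environments (Theorem 2), and bound the number of environments needed under richer confounding (Theorems 3 and 4). All proofs are in Appendix A.

**Theorem 1** (Moments conditional on the confounder). *Let $K\ge3$, or let $K\ge2$ and impose Condition U. The scales, the laws of $\eta$ and $U$, and all $\mathbb E[A^iB^j\mid U]$ with $i+j<K$ are identified.*

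With three environments, $\mu(U)=\mathbb E[B\mid U]$ and $q(U)=\mathbb E[B^2\mid U]$ are therefore identified. Conditional Jensen and Cauchy–Schwarz give the identified bounds
$$\mathbb E\big[(-\mu(U))_+\big]\ \le\ N\ \le\ \tfrac12\,\mathbb E\big[\sqrt{q(U)}-\mu(U)\big].$$
The lower bound is positive as soon as $\mu(U)<0$ with positive probability. The bounds coincide when $B$ is a function of $U$.

**Relation to existing identification results.** Write $M_e(z)=\mathbb E e^{zs_e\eta}$. For integrable outcomes and imaginary $z$ outside a discrete set, the first-order case of Theorem 1 reads
$$\mathbb E[Be^{zU}]=\frac{\mathbb E[Y_2e^{zX_2}]/M_2(z)-\mathbb E[Y_1e^{zX_1}]/M_1(z)}{M_2'(z)/M_2(z)-M_1'(z)/M_1(z)} .$$
When second moments exist, the limit at $z=0$ is the heteroskedasticity ratio of Rigobon (2003).

**From conditional moments to the latent law.** We consider three confounding structures.

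- **(S1) A common factor.** $A=a(U,\varepsilon_A)+\Gamma_A$ and $B=b(U,\varepsilon_B)+\Gamma_B$, with unknown measurable $a,b$. Given $U$, the variables $\varepsilon_A$, $\varepsilon_B$ and $\Gamma=(\Gamma_A,\Gamma_B)$ are independent, and $\Gamma$ is normal with an arbitrary, possibly singular, $U$-dependent covariance.
- **(S2) Separate factors.** $U=U_A+U_B$ with $(U_A,A)\perp(U_B,B)$, and the characteristic function of $U$ is nonzero on a dense set.
- **(S3) Hidden regimes.** Given $U$, the law of $(A,B)$ is a mixture of $r$ product laws, and $(\mathbb E[A^iB^j\mid U])_{0\le i,j<r}$ is almost surely nonsingular. The weights and components may depend arbitrarily on $U$.

Structure (S1) leaves the laws of $(U,A)$ and $(U,B)$ unrestricted, and allows conditional correlation between $A$ and $B$. It is testable with a fourth environment, because Theorem 1 then identifies the mixed third cumulants given $U$, which must vanish.

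**Theorem 2** (Three environments identify the latent law). *Any three environments identify the joint law of $(U,A,B)$ in the class (S1), and also in the class (S2). In particular they identify $P$, $N$, $\Pr(B<0)$, and the law of $B$ given $(X_e,Y_e)$.*

This is a case of a general result. Say that a class of latent laws has **width $r$** if the following holds for every $n\ge K$: two members that share all moment measures of order below $n$ also share every $m_{ij}$ with $i+j=n$ and $i,j\ge r$. Such a class leaves at most $2r$ measures free at each order. Lemma A.6 shows that (S3) has width $r$, that (S2) has width one, and that (S1) has width one when $K\ge3$ or $\Gamma=0$.

**Theorem 3** (Number of environments). *In a class of width $r$, the law of $(U,A,B)$ is identified in each of the following cases.*

- *(C1) $K\ge4r-1$.*
- *(C2) $K\ge2r+1$, and $(s_1,\dots,s_K)$ lies outside a Lebesgue-null set determined by the law of $\eta$.*
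- *(C3) $K\ge2r$, and Condition U is imposed.*

Thus, under Condition U and $A\perp B\mid U$, two environments identify the whole model. Corollary A.7 extends (C2) and (C3) to polynomial response curves.

**Theorem 4** (Fewer environments do not suffice). *Fix $r\ge1$, any scales, and any disturbance law allowed by Assumptions 1 and 2.*

- *(a) If $K\le2r-1$, there are two equivalent models in (S3), with these scales, this disturbance and a common law of $U$, that disagree on $\mathbb E[(-B)_+\mid U]$, on $\Pr(B<0\mid U)$, and on $\mathbb E[B^K\mid U]$.*
- *(b) If $K\le r$, there are two such equivalent models that disagree on $N$ and on $\Pr(B<0)$.*

*If $\eta$ is Gaussian, the models can be chosen to satisfy Condition U.*

Hence the order in Theorem 1 cannot be raised, the count $2r$ in (C3) is exact, and the count in (C2) is within one of optimal. Part (b), with $r$ large, shows that point identification of $N$ throughout the model class requires some restriction on the confounding.

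## 5 Related Work

**Identification from environmental variation.** Identification through heteroskedasticity (Rigobon, 2003; Lewbel, 2012) and its recent extensions (Kivva et al., 2025; Zou et al., 2026) target fixed causal coefficients. Anonymous (2026) is the closest work. The model, the question about signed effects, and the idea of recovering scales from higher cumulants in three environments come from that paper. Theorem 2 identifies the joint latent law instead of two signed averages, and needs neither symmetry nor separability. The hypotheses are not nested, since we require lighter tails and restrict dependence differently. Kawakami & Tian (2026) study signed effects under conditional exogeneity.

**Random coefficients.** With an exogenous regressor, $K$ support points identify coefficient moments of order below $K$ (Hermann & Holzmann, 2023), and this count is necessary (Botosaru & Powell, 2026). Theorem 1 attains the same count conditionally on an unobserved confounder. The recursive use of moments of independent coefficients goes back to Beran & Hall (1992), and Gaillac & Gautier (2021) treat finitely supported exogenous regressors.

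With an endogenous regressor, Masten & Torgovitsky (2016) allow discrete instruments but need a recoverable control variable. Hoderlein et al. (2017) and Masten (2018) allow several first-stage unobservables and use continuous instruments. Model (1) has two first-stage unobservables, while its counterpart of an instrument, $s_e$, takes finitely many unknown values.

**Characteristic functions and elimination.** Fourier transformation of moment conditions into differential equations is familiar from Schennach (2007). Assumption 3 is of the kind used by Schwarz & Van Bellegem (2010). Our proof also adapts three classical devices: concentration under exponential tilting (Balkema et al., 1993), differential resultants (Chardin, 1991), and Rolle-type bounds for sparse polynomials (Khovanskii, 1991).

## 6 Limitations and Conclusion

Three variance environments can identify the distribution of a confounded effect together with its dependence on the confounder. Several limitations remain. First, these are population results. The argument involves repeated deconvolution, and we give no estimator or rate. Second, Assumption 2 excludes disturbances with exponential or heavier tails. Third, without Condition U we do not settle the case $K=2r$, and for the unconditional quantity $N$ alone our lower bound is only $r+1$ environments. Finally, the environments must leave the latent mechanism unchanged.

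## A Proofs of the Identification Results

Let $f_e$ be the law of $s_e\eta$. By Assumption 2, $M(z)=\mathbb Ee^{z\eta}$ is entire. Write
$$\Lambda=\log M\ \text{ on }\mathbb R,\qquad M_e(z)=M(s_ez),\qquad \nu_{ei}=M_e^{(i)}/M_e .$$
On $(0,\infty)$, $\Lambda'$ is positive and increases to the essential supremum of $\eta$. Tildes refer to a second, equivalent model.

### A.1 The treatment equation

**Lemma A.1.** *Under the hypotheses of Theorem 1, the scales and the laws of $\eta$ and $U$ are identified.*

*Proof.* For small imaginary $z$, $\mathbb Ee^{zX_e}/\mathbb Ee^{zX_1}=M_e(z)/M_1(z)$. Taking logarithms identifies $\kappa_k(s_e^k-s_1^k)$ for every cumulant $\kappa_k$ of $\eta$. In particular $d_e=s_e^2-s_1^2$ is identified.

It suffices to identify $s_1$. This gives all scales and cumulants, hence $M$. Division then gives the characteristic function of $U$ off a discrete set, and continuity gives it everywhere.

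*Three environments.* If $\kappa_k\ne0$ for some $k\ge3$, we identify
$$\frac{s_3^k-s_2^k}{s_2^k-s_1^k}=\frac{\int_{d_2}^{d_3}w(y)\,dy}{\int_0^{d_2}w(y)\,dy},\qquad w(y)=\Big(\frac{s_1^2+y}{s_1^2+d_2}\Big)^{k/2-1}.$$
As $s_1$ increases, $w(y)$ strictly decreases for $y>d_2$ and strictly increases for $y<d_2$. So the ratio determines $s_1$. Otherwise both disturbances are Gaussian. If, say, $\tilde s_1<s_1$, the law of $\tilde U$ is that of $U$ convolved with $N(0,s_1^2-\tilde s_1^2)$, contrary to Assumption 3.

*Two environments under Condition U.* After reflection, $\eta$ is unbounded above. Since $U$ and $\tilde U$ are bounded, $\Lambda(s_ez)-\tilde\Lambda(\tilde s_ez)=O(z)$ as $z\to\infty$. Apply this for $e=1$ at $\tilde s_2z/\tilde s_1$ and for $e=2$ at $z$. With $\sigma=s_1\tilde s_2/\tilde s_1$ we get $\Lambda(\sigma z)-\Lambda(s_2z)=O(z)$. Since $\Lambda'\to\infty$, this forces $\sigma=s_2$. Thus $s_2/s_1$ is identified, and $d_2$ gives $s_1$. ∎

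### A.2 Uniqueness for sparse moment equations

Let $J$ be a finite nonempty set of nonnegative integers. We study finite signed measures $(g_j)_{j\in J}$ satisfying
$$\sum_{j\in J}x^j\,(f_e*g_j)(dx)=0,\qquad e=1,\dots,K. \tag{2}$$

**Lemma A.2** (Tilting). *There are $T_k\to\infty$ and $R_k>0$ with the following property. For all but countably many $\theta\in(1,2)$, there are $c_1,\dots,c_K>0$ such that*
$$\frac{c_{e+1}}{c_e}\ge\frac{s_{e+1}}{s_e},\qquad \frac{\nu_{ei}(\theta T_k)}{R_k^i}\to c_e^i\quad\text{for all }e,i .$$
*If $\eta$ is unbounded above, then $R_k\to\infty$.*

*Proof.* For $z>0$, the inequality $z\eta\le|\eta|^{1+\delta}+z^{1+1/\delta}$ gives $\Lambda(z)\le C+z^{1+1/\delta}$. Convexity gives $z\Lambda'(z)\le\Lambda(2z)$, so $\Lambda'$ grows at most polynomially. Hence $\Lambda'(2s_KT)/\Lambda'(s_1T)$ does not tend to infinity, and it is bounded along some $T_k\to\infty$.

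Set $R_k=\Lambda'(s_1T_k)$ and $\ell_k(y)=\Lambda'(yT_k)/R_k$ on $[s_1,2s_K]$. These functions are nondecreasing, at least one, and uniformly bounded. By Helly's theorem we may assume $\ell_k\to\ell$ pointwise. Take $\theta$ such that $\ell$ is continuous at every $\theta s_e$, and put $c_e=s_e\ell(\theta s_e)$. The ratio inequality follows from monotonicity.

For real $w$, the mean value theorem gives
$$\log\frac{M_e(\theta T_k+w/R_k)}{M_e(\theta T_k)}=ws_e\ell_k(y_k),$$
where $y_k\to\theta s_e$ because $R_kT_k\to\infty$. By monotonicity and continuity, the right side tends to $wc_e$. As a function of $w$, the ratio on the left is the moment generating function of a probability law with moments $\nu_{ei}(\theta T_k)/R_k^i$. Its convergence to $e^{wc_e}$ for all real $w$ implies convergence of all moments. ∎

Call real numbers $c_1<\dots<c_K$ **separating for $J$** if no nonzero complex polynomial $\sum_{j\in J}v_jx^j$ vanishes on a translate $\{\zeta+c_1,\dots,\zeta+c_K\}$ with $\zeta\in\mathbb C$. This implies $K\ge|J|$.

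**Lemma A.3** (Elimination). *Let $c$ be separating for $J$. There is a polynomial $\Theta$ in finitely many variables $\nu_{ei}$ such that:*

1. *$\Theta$ is homogeneous when $\nu_{ei}$ has weight $i$, and is nonzero at $\nu_{ei}=c_e^i$;*
2. *for any scales at which $z\mapsto\Theta(\nu(z))$ is not identically zero, (2) has only the zero solution.*

*Proof.* **1. A differential system.** Put $G_j(z)=\int e^{zu}g_j(du)$ on the imaginary axis, and $D=d/dz$. The Fourier transform of (2), in the sense of tempered distributions, is
$$\sum_{j\in J}D^j(M_eG_j)=0. \tag{3}$$
Where no $M_e$ vanishes, Leibniz's rule gives
$$\sum_{i\ge0}\nu_{ei}H_i=0,\qquad H_i=\sum_{j\in J,\ j\ge i}\binom ji D^{j-i}G_j. \tag{4}$$
Let $V=(\nu_{ei})_{1\le e\le K,\,0\le i<K}$. Where also $\det V\ne0$, multiplication by $V^{-1}$ yields
$$Q_i:=H_i+\sum_{i'\ge K}\gamma_{ii'}H_{i'}=0,\qquad 0\le i<K .$$
The sums are finite. Each $\gamma_{ii'}$ is a rational function of $\nu$ of weight $i'-i$, with denominator $\det V$.

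**2. A finite linear system.** Give the unknown $D^kG_j$ the *level* $k-j$, and the equation $D^lQ_i=0$ the level $l-i$. This equation has the form
$$\sum_{j\in J,\ j\ge i}\binom ji D^{j+l-i}G_j+(\text{unknowns of lower level})=0. \tag{5}$$
For $m\ge0$, let $\mathsf S_m$ be the coefficient matrix of all equations of level at most $m$, in all unknowns of level at most $m$.

We have $D\nu_{ei}=\nu_{e,i+1}-\nu_{e1}\nu_{ei}$. Hence the entries of $\mathsf S_m$ are fixed rational functions of $\nu$ whose denominators are powers of $\det V$. The weight of an entry is its row level minus its column level. Every minor is therefore homogeneous.

**3. Full column rank at $\nu_{ei}=c_e^i$.** These values correspond to $M_e(z)=e^{c_ez}$. Thus $V$ is an invertible Vandermonde matrix and the $\gamma_{ii'}$ are constant in $z$.

The matrix $\big(\binom ji\big)_{i<K,\,j\in J}$ has full column rank, because $\binom ji$ is a polynomial of degree $i$ in $j$ and $K\ge|J|$. By (5), the restriction map $\ker\mathsf S_{m+1}\to\ker\mathsf S_m$ is injective. The dimensions of the kernels stabilize, so these maps are eventually bijective.

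Suppose that no kernel is zero. Then the complex arrays $(y_{jk})_{j\in J,\,k\ge0}$ that solve all the equations, with $y_{jk}$ in place of $D^kG_j$, form a nonzero finite-dimensional space. The coefficients are constant, so this space is invariant under the shift $y_{jk}\mapsto y_{j,k+1}$. The shift has an eigenvector $y_{jk}=v_j\zeta^k$ with $v\ne0$. For this array, (4) says
$$\sum_{j\in J}v_j(\zeta+c_e)^j=0\qquad\text{for every }e,$$
contrary to separation. So some $\mathsf S_m$ has a square submatrix that uses all its columns and is invertible at $\nu_{ei}=c_e^i$.

**4. Conclusion.** Multiply the determinant of this submatrix by a power of $\det V$ that clears its denominator, and then once more by $\det V$. This defines $\Theta$ and proves assertion 1.

The function $\Theta(\nu(z))$ is meromorphic on $\mathbb C$. Suppose it is not identically zero. Off a discrete subset of the imaginary axis, all $M_e$ and $\det V$ are then nonzero, and the submatrix has a smooth inverse. Multiplying by this inverse shows that the distributions $D^kG_j$ of level at most $m$ vanish there. These include the continuous functions $G_j$. Hence $G_j\equiv0$ and $g_j=0$. ∎

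For $n\ge2r-1$, let $J_{n,r}=\{0,\dots,r-1\}\cup\{n-r+1,\dots,n\}$.

**Lemma A.4** (Roots on a line). *Numbers $0<c_1<\dots<c_K$ are separating for $J$ in each of these cases:*

- *(a) $\max J<K$;*
- *(b) $J=J_{n,r}$ and $K\ge4r-1$;*
- *(c) $K\ge|J|+1$ and every $c_{e+1}/c_e$ exceeds a constant $L_J$.*

*Proof.* Part (a) is the degree bound.

(b) Write the polynomial as $F_0+x^dF_1$, where $d=n-r+1\ge r$ and both $F_0,F_1$ have degree below $r$. If one of them is zero, there are at most $r$ distinct roots. It suffices to prove the following claim: if $F_0,F_1\ne0$ and $d>\deg F_0$, a horizontal line contains at most $2\deg F_0+2\deg F_1+2$ distinct roots. In our case this is at most $4r-2$.

Cancelling a common linear factor of $F_0$ and $x^dF_1$ preserves the hypotheses of the claim, removes at most one root, and lowers the claimed bound by at least two. We may therefore assume that they are coprime. On the line $x=y+\mathrm i\beta$, define the real polynomials $p_0=|F_0|^2$, $p_1=|F_1|^2$ and $w=y^2+\beta^2$. The function
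$$\Psi(y)=\frac{p_0}{p_0+w^dp_1}$$
is smooth on $\mathbb R$ and equals $1/2$ at every root. It is nonconstant, since it is not identically zero and tends to zero at infinity. The numerator of $\Psi'$ is
$$w^{d-1}\big\{w(p_0'p_1-p_0p_1')-2d\,y\,p_0p_1\big\}.$$
The polynomial in braces is nonzero, has degree at most $2\deg F_0+2\deg F_1+1$, and vanishes at any real zero of $w$. Rolle's theorem proves the claim.

(c) Put $p=|J|$. We may take $K=p+1$. If no $L_J$ exists, there is a sequence of counterexamples $(c,\zeta)$ in which all $c_{e+1}/c_e\to\infty$. Pass to a subsequence along which each $|\zeta|/c_e$ converges in $[0,\infty]$. At most one limit lies in $(0,\infty)$. Discard that index, or any one index if there is none.

List the remaining points $\zeta+c_e$ in order as $x_1,\dots,x_p$. An initial group, possibly empty, is asymptotic to $\zeta$. Each later point is asymptotic to its own $c_e$, which dominates $|\zeta|$. So the points are eventually nonzero, and each $x_e/x_{e-1}$ tends to $1$ or to $\infty$.

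Up to sign, $\det(x_e^j)_{e\le p,\,j\in J}$ is the Vandermonde determinant times a Schur polynomial $S_\lambda(x)$. We use the following standard facts (Macdonald, 1995, Chapter I). The polynomial $S_\lambda$ is homogeneous, has nonnegative coefficients, and contains the monomial $x^*=x_p^{\lambda_1}\cdots x_1^{\lambda_p}$. In any of its monomials, any $k$ exponents sum to at most $\lambda_1+\dots+\lambda_k$. Since
$$x^\alpha=x_1^{|\lambda|}\prod_{e=2}^p(x_e/x_{e-1})^{\alpha_e+\dots+\alpha_p},$$
each ratio $x^\alpha/x^*$ tends to $0$ or $1$. Hence $S_\lambda(x)/x^*$ has a positive limit. The determinant is eventually nonzero, a contradiction. ∎

**Proposition A.5** (Sparse uniqueness). *Equation (2) has only the zero solution in each of these cases:*

- *(a) $\max J<K$;*
- *(b) $J=J_{n,r}$ and $K\ge4r-1$;*
- *(c) $K\ge|J|+1$, and the scales avoid a null set that depends only on $K$ and the law of $\eta$;*
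- *(d) $K\ge|J|$, the $g_j$ have compact support, and $\eta$ is unbounded.*

*Proof.* (a), (b) Take $\theta$ and $c$ from Lemma A.2. By Lemma A.4, $c$ is separating, so Lemma A.3 provides $\Theta$. By continuity and homogeneity, $\Theta(\nu(\theta T_k))\ne0$ for large $k$. Assertion 2 of Lemma A.3 applies.

(c) First choose scales $s^0$ whose consecutive ratios exceed $L_J$. The same argument gives $\Theta$ and a real $z_0$ with $\Theta(\nu(z_0;s^0))\ne0$. The function $s\mapsto\Theta(\nu(z_0;s))$ is real analytic on the connected set $\{0<s_1<\dots<s_K\}$, because $M>0$ on $\mathbb R$. Its zero set is therefore null, and Lemma A.3 applies outside it. Take the union of these null sets over the countably many $J$.

(d) After reflection, $\eta$ is unbounded above, so $R_k\to\infty$. The $G_j$ are entire of exponential type, and (3) holds on $\mathbb C$. We first show that every nonzero entire $G$ of exponential type satisfies
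$$\frac{G'(\theta T_k)}{R_k\,G(\theta T_k)}\to0\quad\text{in measure for }\theta\in(1,2). \tag{6}$$

After dividing by a power of $z$, assume $G(0)\ne0$. Landau's lemma (Titchmarsh, 1986, §3.9, Lemma α) states that if $|G/G(0)|<e^L$ on $|z|\le\varrho$ with $L>1$, then
$$\frac{G'(z)}{G(z)}=\sum_{|a|\le\varrho/2}\frac1{z-a}+O(L/\varrho)\qquad(|z|\le\varrho/4),$$
where $a$ runs over the zeros of $G$. Take $\varrho=8T_k$ and $L=O(T_k)$. The error is $O(1)$, and by Jensen's formula the sum has $O(T_k)$ terms.

On the real line, the imaginary part of the sum has $L^1$ norm $O(T_k)$. Its real part is the Hilbert transform of a positive measure of mass $O(T_k)$, made of Cauchy laws and point masses. The Hilbert transform of a finite positive measure $\sigma$ exceeds $y$ in modulus on a set of length at most $C\sigma(\mathbb R)/y$ (Loomis, 1946). So the sum exceeds $\epsilon R_k$ in modulus on a set of length $O(T_k/(\epsilon R_k))$. This proves (6).

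Suppose that $J'=\{j:G_j\not\equiv0\}$ is nonempty. Apply (6) to each $G_j$ and its nonzero derivatives. Along a subsequence, for almost every $\theta$, we have $G_j(\theta T_k)\ne0$ and
$$\frac{G_j^{(l)}(\theta T_k)}{R_k^l\,G_j(\theta T_k)}\to0\qquad(j\in J',\ 1\le l\le j).$$
Choose such a $\theta$ that is also allowed in Lemma A.2. Then (4) becomes
$$\sum_{j\in J'}\{c_e^j+o(1)\}\,R_k^jG_j(\theta T_k)=0,\qquad e=1,\dots,K .$$
The $c_e$ are distinct and positive, so $(c_e^j)$ has full column rank by Descartes' rule of signs. Thus $G_j(\theta T_k)=0$ for large $k$, a contradiction. ∎

### A.3 Point identification

**Proof of Theorem 1.** By Lemma A.1, equivalent models share every $f_e$. Independence of $\eta$ gives the identity of locally finite measures
$$\mathbb E[Y_e^n;\,X_e\in dx]=\sum_{j=0}^n\binom nj x^j\,(f_e*m_{n-j,j})(dx).$$
The left side is observable. Therefore
$$g_j=\binom nj\big(m_{n-j,j}-\tilde m_{n-j,j}\big),\qquad 0\le j\le n, \tag{7}$$
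solves (2). If $n<K$, Proposition A.5(a) gives $g_j=0$. ∎

**Proof of Theorem 3.** Theorem 1 applies in all three cases, so two equivalent models share their moment measures of order below $K$. Let $n\ge K$, and suppose that they share those of order below $n$. By the width condition, the measures (7) vanish for $r\le j\le n-r$. They therefore solve (2) with $J=J_{n,r}$, which has $2r$ elements. Parts (b), (c) and (d) of Proposition A.5 give $g_j=0$ in cases (C1), (C2) and (C3), respectively.

By induction all moment measures agree. For any Borel set $S$, the finite measures $\Pr(U\in S,(A,B)\in\cdot)$ of the two models thus have the same moments. Their moment generating functions are finite near zero, so they coincide. ∎

**Lemma A.6** (Widths). *Class (S3) has width $r$, and class (S2) has width one. Class (S1) has width one if $K\ge3$ or if $\Gamma=0$ is imposed.*

*Proof.* In (S3), the infinite matrix $\mathsf M_{ij}=\mathbb E[A^iB^j\mid U]$ has rank at most $r$, and its leading $r\times r$ block $\mathsf M_0$ is invertible. Hence
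$$\mathsf M_{ij}=\sum_{k,l<r}\mathsf M_{ik}\,(\mathsf M_0^{-1})_{kl}\,\mathsf M_{lj}.$$
If $i,j\ge r$, the right side involves only moments of order below $i+j$. The case $r=1$ covers (S1) with $\Gamma=0$.

In (S2), the Fourier transforms satisfy $\hat m_{ij}\hat m_{00}=\hat m_{i0}\hat m_{0j}$. For $i,j\ge1$, lower orders thus determine $\hat m_{ij}$ on a dense set, and hence everywhere.

In (S1), the conditional log characteristic function of $(A,B)$ near zero is a sum of a function of the first argument, a function of the second, and a quadratic. Mixed conditional cumulants of order at least three therefore vanish. So each mixed conditional moment of order $n\ge3$ is a fixed polynomial in conditional moments of lower order. ∎

**Proof of Theorem 2.** Apply Lemma A.6 and Theorem 3(C1) with $r=1$. Together with Lemma A.1, this determines the whole model, and hence the law of $(B,X_e,Y_e)$. ∎

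**Corollary A.7** (Polynomial responses). *Let $Y(x)=\sum_{k=0}^dB_kx^k$ with $d\ge1$, and impose Assumptions 1–3 with $(B_0,\dots,B_d)$ in place of $(A,B)$. Suppose that the $B_k$ are independent given $U$. Then $d+2$ environments identify the law of $(U,B_0,\dots,B_d)$ for almost all scales. Under Condition U, $d+1$ environments identify it for all scales.*

*Proof.* Use Lemma A.1 and repeat the induction from $n=1$. In the expansion of $Y_e^n$, mixed conditional moments are products of moments of lower order. The remaining terms give (2) with $J=\{0,n,\dots,dn\}$. Apply Proposition A.5(c) or (d). ∎

### A.4 Lower bounds

**Proof of Theorem 4.** For (a), let $n=K$ and $I=\{0,1,\dots,K-1\}$. For (b), let $n=2K-1$ and $I=\{0,2,\dots,2K-2\}$. In both cases $|I|=K$ and $1\le n\le2r-1$.

**1. A nonzero solution of (2).** Finite signed measures with all absolute moments form a commutative ring under convolution. Over this ring, form the $K\times(K+1)$ matrix with entries $x^if_e(dx)$, $i\in I\cup\{n\}$. Let $h_i$ be its signed maximal minors. Expanding a determinant with a repeated row gives
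$$\sum_i(x^if_e)*h_i=0\qquad\text{for every }e. \tag{8}$$

The Laplace transform of $h_n$ is $\pm\det(M_e^{(i)})_{e\le K,\,i\in I}$. In case (a), it is not identically zero, by Lemma A.2 and the Vandermonde formula. In case (b), its value at zero is
$$\pm\prod_{i\in I}\mathbb E\eta^i\prod_{e<e'}(s_{e'}^2-s_e^2)\ne0 .$$
So $h_n\ne0$, and in case (b) it has nonzero total mass.

If $\eta$ is Gaussian, the $\nu_{ei}$ are polynomials. In that case, take instead the measures $h_i$ whose Laplace transforms are the signed minors of $(\nu_{ei})$ times the transform of a fixed smooth, compactly supported probability density. They have compact support, and (8) and the conclusions about $h_n$ still hold.

Define $g_0,\dots,g_n$ by the polynomial identity
$$\sum_jx^jg_j(du)=\sum_i(x-u)^ih_i(du).$$
Then $g_n=h_n$, and (8) is exactly (2).

**2. Two latent laws.** Let $\omega$ be a shifted logistic density, so that $|\omega^{(k)}|\le C_k\omega$ for every $k$. Choose the shift so that
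$$\int_{-\infty}^0\omega^{(n)}(b)\,db\ne0,\qquad\int_{-\infty}^0b\,\omega^{(n)}(b)\,db\ne0. \tag{9}$$
This is possible because both integrals are nonzero analytic functions of the shift. Put $\omega_0=\omega$ and $\omega_k=\omega+\tau\omega^{(k)}$ for $1\le k<r$, with $\tau>0$ so small that $\omega_k\ge\omega/2$. These probability densities span the same space as $\omega,\dots,\omega^{(r-1)}$.

Give $U$ the law $\pi$ proportional to $\sum_j|g_j|$, and let $\rho_j=dg_j/d\pi$, which is bounded. With $p_0(a,b)=r^{-1}\sum_{k<r}\omega_k(a)\omega_k(b)$, define
$$p(a,b\mid u)=p_0(a,b)+\epsilon\sum_{j<r}\rho_j(u)\,\omega^{(n-j)}(a)\,\omega^{(j)}(b),$$
$$\tilde p(a,b\mid u)=p_0(a,b)-\epsilon\sum_{j\ge r}\rho_j(u)\,\omega^{(n-j)}(a)\,\omega^{(j)}(b),$$
where $0\le j\le n$. Every perturbation term integrates to zero.

In $p$, each factor in $b$ is a combination of the $\omega_k$. Hence
$$p=r^{-1}\sum_{k<r}\{\omega_k(a)+O(\epsilon)\,\omega(a)\}\,\omega_k(b),$$
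where the braces depend only on $(a,u)$ and the bound is uniform. The same holds for $\tilde p$ with $a$ and $b$ exchanged, because $j\ge r$ implies $n-j<r$. For small $\epsilon>0$, both are mixtures of $r$ product densities, with exponential moments.

The leading moment block of $p_0$ is $r^{-1}\Omega\Omega^\top$, where $\Omega=(\int a^i\omega_k)_{i,k<r}$. It is invertible because $(\int a^i\omega^{(k)})_{i,k<r}$ is triangular with nonzero diagonal. Invertibility persists for small $\epsilon$, so both laws belong to (S3). When $\eta$ is Gaussian, $U$ is bounded, so Condition U and Assumption 3 hold.

**3. Equivalence.** The two latent laws differ by
$$\epsilon\sum_jg_j(du)\,\omega^{(n-j)}(a)\,\omega^{(j)}(b)\,da\,db .$$
Write $\hat\omega(v)=\int e^{\mathrm iva}\omega(a)\,da$. For bounded compactly supported $\psi$ and real $v$, the two values of $\mathbb E[\psi(X_e)e^{\mathrm ivY_e}]$ differ by
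$$\epsilon(-\mathrm iv)^n\hat\omega(v)\int\psi(x)\,\hat\omega(vx)\sum_jx^j(f_e*g_j)(dx)=0 .$$
So the models are equivalent.

**4. Different effects.** Integrating over $a$ shows that the two laws of $(U,B)$ differ by $\epsilon\,h_n(du)\,\omega^{(n)}(b)\,db$. Since $h_n\ne0$, part (a) follows from (9) and $\int b^n\omega^{(n)}(b)\,db=(-1)^nn!$. In part (b), $h_n$ has nonzero mass, so by (9) both $N$ and $\Pr(B<0)$ differ. ∎
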